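# The Exact Heavy Load Delay of Dynamic Vehicle Routing for Data Gathering in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messages arrive as a Poisson process at independent, identically distributed locations in a square and are gathered by $m$ non-interfering collectors of speed $v$. A collector receives a message by stopping within distance $r$ of it for a fixed time $s$. For uniform locations, Çelik and Modiano showed that the optimal delay is $\Theta(\frac1{1-\rho})$ in the load $\rho$. We show that for every fixed $r>0$, every $m$ and every location distribution, the optimal delay is asymptotic to $\frac{s/2+\kappa/v}{m(1-\rho)}$ as $\rho\to1$, where $\kappa$ is the value of a deterministic covering problem. The error bound is explicit in $r$ and uniform in the location distribution. For fixed $r$ we also find the limiting backlog distribution of all asymptotically optimal policies, and show that partitioning the region among $m\ge2$ collectors is never asymptotically optimal. The last result disproves a conjecture of Çelik and Modiano.

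## I. Introduction

A mobile receiver can connect wireless nodes that are too far apart to communicate directly, but the time it spends moving is lost to reception. In this paper we determine how much delay this loss must cause in a heavily loaded network. We use the model of Çelik and Modiano [6], in which collectors choose their routes dynamically and receive randomly arriving messages from a distance of at most $r$.

The case $r=0$ is the Dynamic Traveling Repairman Problem of Bertsimas and van Ryzin [2], [3], whose optimal delay is $\Theta((1-\rho)^{-2})$ for uniform locations. For fixed $r>0$ the order drops to $\Theta((1-\rho)^{-1})$ [6], [7]. The upper and lower bounds of [6] have different constants. For several collectors, it is conjectured in [6, Sec. VI-B] that giving each collector its own subregion of equal size is optimal in the high load limit.

The strongest result known to us is due to Cachon, Cetin and Yu [5]. For one vehicle, uniform locations in the unit square and i.i.d. service times with bounded second moment, they prove that the optimal delay in heavy load is
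$$\Theta\Big(\frac{1+\min\{1/r,\,1/(1-\rho)\}}{1-\rho}\Big).$$
They also compute the delay of certain fixed routes, a class of policies studied earlier in [11]. These results do not identify the optimal constant.

Several of our ideas come from polling systems. Expressing the mean work through the work present during switching is the decomposition principle of [4]. Coffman, Puhalskii and Reiman [8] showed that, in heavy load, the total work changes slowly while the individual queues behave as a fluid. Gamma limits are familiar for fixed polling disciplines [8], [15]. Reiman and Wein [14] used this separation of time scales to control two queues, and Hu, Dong and Perry [10] used periodic fluid control for large switchover times. Our policy tracks a fluid plan over review periods, in the spirit of [13]. The additional difficulties here are a continuum of locations, overlapping reception ranges, several servers, and a lower bound that must cover all adaptive policies.

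Our contributions, for constant reception times and non-interfering collectors, are as follows. For each fixed $r>0$ we determine $\lim_{\rho\to1}(1-\rho)T_m^*$, where $T_m^*$ is the optimal delay. This holds for any number of collectors and any location distribution, and comes with a rate of convergence. For uniform locations the same formula is asymptotically exact whenever $r/(1-\rho)\to\infty$. It contains a geometric constant $\kappa$, for which we have no closed form in general. We determine exactly when $\kappa$ vanishes and bound it explicitly for uniform locations. For fixed $r$, we show that the optimal scaled backlog has a gamma limit and that the partitioning conjecture fails for every $m\ge2$.

Section II gives the model. Section III defines $\kappa$ and states the main theorem. Section IV proves the lower bound and Section V gives a matching policy. Section VI treats network partitioning.

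## II. Model

Messages arrive in a closed square $\mathcal R$ of area $A$ according to a Poisson process of rate $\lambda$. Their locations are independent with a common Borel distribution $\mu$, which is uniform in [6]. There are $m$ collectors, moving in $\mathcal R$ at speed at most $v$. To receive a message, a collector stands still within distance $r$ of it for an uninterrupted time $s$. Each collector receives one message at a time, and receptions by different collectors do not interfere. The load is $\rho=\lambda s/m<1$. We take $0<r\le\sqrt A$, since a larger radius gives no further benefit.

The system starts empty. A policy may use the entire past and independent randomization, but not future arrivals. Let $N(t)$ be the number of messages present. For any process $Y$ write
$$\langle Y\rangle_t=\frac1t\int_0^t\mathbb E[Y(u)]\,du .$$
The delay of a policy is $T=\limsup_{t\to\infty}\langle N\rangle_t/\lambda$. By Little's law, this is the steady state mean delay whenever the usual limits exist. Let $T_m^*$ be the infimum of $T$ over all policies. As in [6], a policy is *stable* if $\limsup_t\mathbb E[N(t)]<\infty$. The policy we construct is stable, so our results also hold for the infimum over stable policies.

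## III. The Travel Constant

### A. Definition and Main Result

Replace the messages by a fluid, described by the measure $\nu=m\,dt\times\mu$ on pairs (arrival time, location). Each collector removes fluid at unit rate. Motion is instantaneous, but its length is recorded. Let $B(x,r)$ denote the closed disk of radius $r$ about $x$.

A *plan* with horizon $H>0$ gives each collector $j$ a finite list of stops $(x_{jk},t_{jk},S_{jk})$, $1\le k\le K_j$. Here $x_{jk}\in\mathcal R$ is a position, $t_{jk}\ge0$ is a starting time, and $S_{jk}$ is the fluid collected. The $S_{jk}$ are pairwise disjoint Borel sets, possibly empty, such that
$$S_{jk}\subseteq[0,t_{jk}]\times B(x_{jk},r),\qquad t_{jk}+\nu(S_{jk})\le t_{j,k+1},$$
where $t_{j,K_j+1}=H$. The *length* and the *residue* of the plan are
$$L=\sum_j\sum_{k<K_j}\|x_{j,k+1}-x_{jk}\|,\qquad b=mH-\sum_{j,k}\nu(S_{jk}).$$
Let $\Lambda(\beta)$ be the infimum of $L$ over plans with $b\le\beta mH$. It is the travel needed to leave at most a fraction $\beta$ of the fluid uncollected. The *travel constant* is
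$$\kappa=\kappa_m(\mu,r)=\sup_{0<\beta\le1}\beta\Lambda(\beta).$$
It is a length, and it does not depend on $\lambda$, $s$ or $v$.

**Theorem 1.** *There are $c_0,C>0$, depending only on $m,A,s,v$, such that for every $\mu$, every $0<r\le\sqrt A$ and every load with $0<1-\rho\le c_0r$,*
$$\Big|\,m(1-\rho)T_m^*-\frac s2-\frac\kappa v\,\Big|\le\frac Cr\Big(\frac{1-\rho}{r}\Big)^{1/12}.$$
*In particular, for fixed $\mu$ and $r$,*
$$T_m^*\sim\frac{s/2+\kappa/v}{m(1-\rho)}\qquad\text{as }\rho\to1. \tag{1}$$

The proof occupies Sections IV and V. The next theorem, proved in Appendix B, describes the constant.

**Theorem 2.** *(a) We have $\kappa=0$ if and only if $\mu=\frac1m\sum_{j=1}^m\mu_j$, where each $\mu_j$ is a probability measure supported on a disk $B(x_j,r)$ with $x_j\in\mathcal R$.*

*(b) Let $\mu$ be uniform, and let $\Gamma$ be the infimum of the lengths of closed polygonal tours in $\mathcal R$ that pass within distance $r$ of every point of $\mathcal R$. Then*
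$$\frac{\big((A-m\pi r^2)^+\big)^2}{4rA}\le\kappa\le\frac\Gamma2\le\frac A{4r}+2\sqrt A .$$

For uniform $\mu$, part (b) bounds $s/2+\kappa/v$ below by a constant multiple of $1/r$. Hence (1) remains true when $r$ varies with $\rho$, provided $r/(1-\rho)\to\infty$. Some such condition is necessary, since by [5] formula (1) has the wrong order for $m=1$ and $r=o(1-\rho)$.

### B. Properties of Plans

In all proofs, and in Theorems 3 and 4, we choose units so that $A=s=1$. The letter $C$ denotes constants that depend only on $m$ and $v$ and may change from line to line.

Any two points of $\mathcal R$ can be joined by a path of length at most $L_0=5/r$ through finitely many points whose $r$-disks cover $\mathcal R$. To do so, visit the cell centers of a $\lceil1/r\rceil\times\lceil1/r\rceil$ grid row by row, alternating direction. We call such a path a *sweep*.

We use four facts about plans.

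1. Rescaling time preserves $L$ and $b/(mH)$.
2. Since $\nu$ has no atoms, a stop can be split into consecutive stops of prescribed durations at the same position.
3. A plan can be *packed* by postponing each $t_{jk}$ to $H-\sum_{l\ge k}\nu(S_{jl})$. Collector $j$ is then free until time $o_j=t_{j1}$ and busy afterwards, and $\sum_jo_j=b$.
4. For $t\le H$, the stops starting before $t$ collect all but at most $b$ of the fluid that arrived by $t$. Indeed, the other stops collect at most $m(H-t)$.

**Lemma 1.** *For $0<\beta\le1$,*
$$\beta\Lambda(\beta)\le\kappa\le\beta\big(\Lambda(\beta)+mL_0\big).$$
*Consequently $\kappa=\lim_{\beta\to0}\beta\Lambda(\beta)$, $\kappa\le mL_0$, and every plan satisfies*
$$\kappa\le\frac b{mH}(L+mL_0). \tag{2}$$
*The same statements hold for any larger radius, with the same $L_0$.*

*Proof:* The first inequality is the definition. For the second, take a packed plan with horizon 1, length $L$ and residue $b\le\beta m$, and run $k$ copies of it in succession. Divide the fluid left by each copy except the last into pieces of measures $o_1,\dots,o_m$. During its free time in the next copy, collector $j$ collects the $j$th piece along a sweep from its last stop to its first. The resulting plan has horizon $k$, residue $b$ and length at most $k(L+mL_0)$.

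Fix $\alpha\in(0,1]$. Mark off $\lfloor k\alpha/\beta\rfloor$ consecutive time intervals of length $\beta/\alpha$, splitting stops at their endpoints. For each interval, keep the stops that start in it and restrict their sets to the fluid that arrives in it. By fact 4, this is a plan with residue at most $b\le\alpha m(\beta/\alpha)$. Therefore
$$\lfloor k\alpha/\beta\rfloor\,\Lambda(\alpha)\le k(L+mL_0).$$
Let $k\to\infty$, and then optimize over $\alpha$ and the plan. The bound $\kappa\le mL_0$ follows from $\Lambda(1)=0$. ∎

We will group nearby messages, which slightly enlarges the radius. The next lemma, proved in Appendix A, bounds the effect uniformly in $\mu$.

**Lemma 2.** *For $0<\delta\le\frac12$, $\ \kappa_m(\mu,r)\le\kappa_m(\mu,(1+\delta^4)r)+C\delta/r$.*

## IV. Lower Bound on Delay

Set
$$\delta=\Big(\frac{1-\rho}r\Big)^{1/12},\qquad n_0=\lceil\delta^{-11}r^{-2}\rceil .$$
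From now on, $\delta$ is assumed to be smaller than a suitable constant depending only on $m$ and $v$. This determines $c_0$ in Theorem 1. Note that
$$1-\rho\le\delta^{12},\qquad(1-\rho)n_0\le2\delta/r,\qquad\kappa\le C/r. \tag{3}$$

Let $V(t)$ be the unfinished reception work, so that $V\le N\le V+m$. Let $I(t)$ be the number of collectors that are not receiving, and let $M(t)$ be the number of arrivals by time $t$ minus $\lambda t$. Then
$$V(t)=M(t)-m(1-\rho)t+\int_0^tI(u)\,du. \tag{4}$$
Put $Z=V+n_0$. This process decreases at rate $m-I$ and jumps up by one at rate $\lambda$. If $\phi$ is continuous with at most linear growth and $F'=\phi$, compensating the jumps gives
$$\frac{\mathbb E[F(Z(t))]-F(n_0)}t=\Big\langle\phi(Z)\big(I-m(1-\rho)\big)+\lambda\int_0^1\big(\phi(Z+u)-\phi(Z)\big)du\Big\rangle_t. \tag{5}$$

**Theorem 3.** *For $\delta$ small as above, every policy with finite delay satisfies*
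$$(1-\rho)\liminf_{t\to\infty}\langle N\rangle_t\ge\frac12+\frac\kappa v-\frac{C\delta}r .$$

*Proof:* We have $\mathbb E[V(t)]\le mt$ and $V(t+u)\ge V(t)-mu$. Finite delay therefore gives
$$(\mathbb E[V(t)])^2\le2m\int_0^{2t}\mathbb E[V(u)]\,du=O(t).$$
Thus $\mathbb E[V(t)]=o(t)$, and (4) yields $\langle I\rangle_t\to m(1-\rho)$.

The main step is to show that at backlog $Z$, at least about $m\kappa/(vZ)$ collectors on average are not receiving. Call $g:(0,\infty)\to[0,1]$ a *weight* if it is locally Lipschitz, $z|g'(z)|\le1$ almost everywhere, and $\phi(z)=zg(z)$ is bounded.

**Lemma 3.** *For every policy with finite delay and every weight $g$,*
$$\liminf_{t\to\infty}\Big\langle g(Z)\Big(\frac{ZI}m-\frac\kappa v\Big)\Big\rangle_t\ge-\frac{C\delta}r .$$

*Proof:* Consider a window that begins at a stopping time at which $Z=z$ and has length $\ell=z/(m\delta)$. We measure time from its beginning and condition all expectations on the past. Let $J=\int_0^\ell I(u)\,du$.

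*Step 1: arrival fluctuations.* Partition $\mathcal R$ into $Q\le C\delta^{-8}r^{-2}$ cells of diameter at most $\delta^4r$. Cells of $\mu$-measure zero almost surely receive no messages and are ignored. For a cell $c$, let $N_c$ be its initial number of messages and $A_c(t)$ its number of arrivals in $(0,t]$. Define
$$D_c=\sup_{t\le\ell}|A_c(t)-\lambda\mu(c)t|,\qquad D=\sum_cD_c .$$
The inequalities of Doob and Cauchy–Schwarz, together with $z\ge n_0$, give $\mathbb E[D]\le2\sqrt{Qm\ell}\le C\delta z$. Put
$$J_0=\frac\kappa{v\delta},\qquad\Delta=D+J_0+m(1-\rho)\ell .$$
By (3) and (4), for $t\le\ell$,
$$\mathbb E[\Delta]\le C\delta z,\qquad|Z(t)-z|\le\Delta-J_0+\int_0^tI(u)\,du. \tag{6}$$

*Step 2: each sample path yields a plan.* At least $m\ell-J-2m$ receptions lie entirely in the window. Make each of them a stop, with its actual position and starting time. Order the receptions of messages from cell $c$ by starting time, and write $d_c=N_c+D_c$. Assign to the $i$th of them the set
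$$\Big(\frac{(i-1-d_c)^+}{m\mu(c)},\ \frac{(i-d_c)^+}{m\mu(c)}\Big]\times c .$$
These sets are disjoint and have $\nu$-measure at most 1. If the $i$th reception starts at time $t$, then
$$i\le N_c+A_c(t)\le d_c+m\mu(c)t,$$
so its fluid has arrived by time $t$.

We have thus obtained a plan with horizon $\ell$ and radius $(1+\delta^4)r$. Its length is at most $vJ$. Its residue is at most $J+2m+\sum_cd_c\le z+J+D$, because $n_0\ge3m$. By Lemma 2 and (2),
$$\kappa-\frac{C\delta}r\le\delta\Big(1+\frac{J+D}z\Big)(vJ+mL_0).$$
If $J<J_0$, then $J+D\le\Delta$ and $\delta(vJ+mL_0)\le C/r$, so that
$$\delta vJ\ge\kappa-\frac{C\delta}r-\frac{C\Delta}{rz}.$$
This inequality therefore holds on every sample path with $J'=\min(J,J_0)$ in place of $J$. By (6),
$$\mathbb E[J']\ge J_0-C/r. \tag{7}$$

*Step 3: inserting the weight.* Until $\int_0^tI$ exceeds $J_0$, (6) gives $|Z-z|\le\Delta$. Since $\phi\ge0$ and $|\phi'|\le2$, we have $\int_0^\ell\phi(Z)I\ge\phi(z)J'-2\Delta J_0$. Using (6), (7) and $z=m\delta\ell$, we get
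$$\frac1m\,\mathbb E\int_0^\ell\phi(Z)I\ge\frac\kappa v\,g(z)\ell-\frac{C\delta}r\ell .$$
Also $g(Z)\le g(z)+2|Z-z|/z$. This follows from $g\le1$ when $|Z-z|\ge z/2$, and from the derivative bound otherwise. Since $|Z-z|\le\Delta+J$ throughout the window,
$$\mathbb E\int_0^\ell g(Z)\le g(z)\ell+C\delta\ell+\frac{2\,\mathbb E[J]}{m\delta}.$$
Combining the last two bounds gives
$$\mathbb E\int_0^\ell g(Z)\Big(\frac{ZI}m-\frac\kappa v\Big)\ge-\frac{C\delta}r\ell-\frac C{\delta r}\mathbb E[J]. \tag{8}$$

*Step 4: summing over windows.* Choose $z^*>m$ such that $g\le\delta$ on $[z^*-m,\infty)$. Divide time into consecutive windows. Use length $z/(m\delta)$ when the initial value $z$ is at most $z^*$, and length 1 otherwise. Windows of the second kind also satisfy (8), since $g(Z)\le\delta$ throughout them.

The window lengths are bounded above and away from zero, and the integrand is bounded. Sum (8) over the windows that start before $t$, divide by $t$, and use $\langle I\rangle_t\to m(1-\rho)$. The lower limit is at least $-C\delta/r-C(1-\rho)/(\delta r)$, and (3) completes the proof of the lemma. ∎

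For a weight, $\phi$ is bounded, so the left side of (5) tends to zero. Dividing (5) by $m$ and applying Lemma 3 gives
$$\limsup_{t\to\infty}\Big\langle\frac\kappa vg(Z)-(1-\rho)\phi(Z)+\rho\int_0^1\big(\phi(Z+u)-\phi(Z)\big)du\Big\rangle_t\le\frac{C\delta}r. \tag{9}$$
Take $g(z)=\min(1,z_1/z)$, so that $\phi(z)=\min(z,z_1)$. Then (9) implies
$$(1-\rho)\liminf_t\langle Z\rangle_t\ge\Big(\frac\kappa v+\frac\rho2\Big)\liminf_t\big\langle\mathbf 1\{Z\le z_1-1\}\big\rangle_t-\frac{C\delta}r .$$
By Markov's inequality and finite delay, the lower limit on the right tends to 1 as $z_1\to\infty$. Since $N\ge Z-n_0$, the theorem follows from (3). ∎

## V. Collector Policies

### A. Frame Policy

Fix a packed plan with $b\le\delta mH$ and length $L\le\kappa/\delta+1$. The policy executes this plan in successive *frames*, stretched in proportion to the backlog. After a frame, the next one begins at once if $N\ge n_0$. Otherwise, and also initially, the collectors pause until $N=n_0$.

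Suppose a frame begins with $n$ messages, and measure time from its beginning. Rescale the plan to the horizon
$$\ell=\frac{(1-\delta)n}{m\delta}.$$
Then $\sum_jo_j\le(1-\delta)n$. We can therefore divide the $n$ messages among the collectors so that collector $j$ gets $k_j\ge\lfloor o_j+\delta n/m\rfloor$ of them. Moving at full speed, collector $j$ does the following.

1. It receives its $k_j$ messages along a sweep from its current position to $x_{j1}$.
2. For $k=1,\dots,K_j$, it goes to $x_{jk}$ and receives the new messages whose pair (arrival time, location) lies in $S_{jk}$.

A collector is *early* if it is ready to begin stop $k$ before time $t_{jk}$, or if it finishes its list before time $\ell$. The frame is closed as soon as some collector is early, and at time $\ell$ at the latest. At closing, all motion stops and no further reception begins. The frame ends when the receptions in progress are complete.

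A stop is executed only after all its messages have arrived, so the policy does not use the future.

**Theorem 4.** *For $\delta$ small as in Section IV, the Frame policy is stable and*
$$(1-\rho)\limsup_{t\to\infty}\langle N\rangle_t\le\frac12+\frac\kappa v+\frac{C\delta}r .$$

*Proof:* Before closing, every collector is either moving or receiving, and closing takes at most one time unit. No collector can be early before it has received its $k_j$ messages. Hence the duration $\tau$ of a frame satisfies, on every sample path,
$$\frac{\delta n}{2m}\le\tau\le\ell+1\le\frac n{m\delta},\qquad\int_0^\tau I\le J_1:=\frac{L+mL_0}v+m\le\frac\kappa{v\delta}+\frac Cr. \tag{10}$$

*Step 1: stability.* Let $\gamma=m(1-\rho)/2$ and $n_1=\max\{n_0,\,2mJ_1/(\gamma\delta)\}$. By (10), a frame with $n>n_1$ has $\int_0^\tau I\le\gamma\tau$.

For a time $t$ inside a frame, consider the latest frame begun by time $t$ with at most $n_1$ messages. There is no pause between its beginning and $t$, because a frame that follows a pause begins with $n_0$ messages. Applying (4) from its beginning gives
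$$V(t)\le n_1+2J_1+\sup_{u\le t}\big[M(t)-M(u)-\gamma(t-u)\big]. \tag{11}$$
This also holds during pauses. The supremum is the work in an initially empty M/D/1 queue with arrival rate $\lambda$ and service speed $\lambda+\gamma$, so its mean is bounded in $t$. The policy is therefore stable, and $\langle I\rangle_t\to m(1-\rho)$. Doob's inequality and (11) also give $\mathbb E[\sup_{u\le t}V(u)]=O(\sqrt t)$.

*Step 2: collectors are rarely early.* Condition on the past at the beginning of a frame. For $1\le k\le K_j+1$, let $P_{jk}$ count the arrivals in $S_{j1}\cup\dots\cup S_{j,k-1}$. This sequence has independent Poisson increments. Since the plan is packed, $\mathbb E[P_{jk}]=\rho(t_{jk}-o_j)$.

If collector $j$ is early, then $k_j+P_{jk}<t_{jk}$ for some $k$. For that $k$,
$$\mathbb E[P_{jk}]-P_{jk}>k_j-o_j-(1-\rho)\ell\ge\frac{\delta n}{2m}.$$
By Kolmogorov's inequality, some collector is early with probability at most $m\ell(2m/(\delta n))^2\le C/(\delta^3n)\le C\delta$. Thus
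$$\mathbb E[\tau]\ge(1-C\delta)\frac n{m\delta}. \tag{12}$$
A frame in which no collector is early completes its sweeps, because $\ell\ge n+L_0/v$. In particular, every message is almost surely received.

*Step 3: delay.* Within a frame, (4) gives $V\le n+D_0+J_1$, where $D_0$ is the largest absolute change of $M$ from the beginning of the frame over the next $n/(m\delta)$ time units. Here $\mathbb E[D_0]\le2\sqrt{n/\delta}\le2\delta n$ and $J_1\le C\delta n$. By (10) and (12),
$$\mathbb E\int_0^\tau VI\le(1+C\delta)nJ_1\le m\Big(\frac\kappa v+\frac{C\delta}r\Big)\mathbb E[\tau].$$
Sum this over the frames begun by time $t$. Their total duration is at most $t+\sup_{u\le t}V(u)/(m\delta)$, whose mean is $t+o(t)$. During pauses, $VI\le n_0I$. Therefore
$$\limsup_t\langle VI\rangle_t\le m\Big(\frac\kappa v+\frac{C\delta}r\Big)+n_0m(1-\rho).$$
Finally, (5) with $F(z)=(z-n_0)^2/2$ gives $m(1-\rho)\langle V\rangle_t\le\lambda/2+\langle VI\rangle_t$. The theorem follows from (3) and $N\le V+m$. ∎

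*Proof of Theorem 1:* Theorems 3 and 4 give $|(1-\rho)\lambda T_m^*-\frac12-\frac\kappa v|\le C\delta/r$. Substitute $\lambda=m\rho$, use (3), and restore the units. ∎

### B. Backlog Distribution

The Frame policy also asymptotically minimizes every tail probability of the scaled backlog. For a policy with finite delay at load $\rho$, the time averaged distributions of $N$ are tight. Let $N_\rho$ be distributed according to any of their limit points as $t\to\infty$. When a steady state exists, $N_\rho$ is the steady state backlog.

**Theorem 5.** *Fix $\mu$ and $r$. In the original units, let $G$ have the gamma distribution with shape $1+2\kappa/(vs)$ and rate 2. For any family of policies with finite delays and every $x>0$,*
$$\liminf_{\rho\to1}\mathbb P\big((1-\rho)N_\rho>x\big)\ge\mathbb P(G>x).$$
*If moreover $T/T_m^*\to1$, as for the Frame policy, then $(1-\rho)N_\rho$ converges in distribution to $G$.*

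The proof is in Appendix C.

### C. Numerical Results

One example in [6] has $m=1$, uniform locations, $A=800$, $r=2.2$, $v=1$ and $s=2$. The lower bound of [6] gives about $9.6$ for the coefficient of $1/(1-\rho)$. Theorems 1 and 2, with the eight-lane tour of Appendix B, place the true coefficient between $88$ and $139$. Most of the gap between the bounds of [6] in this example therefore comes from the lower bound.

## VI. Multiple Collectors

A *network partitioning policy* divides $\mathcal R$ into Borel sets $\mathcal R_1,\dots,\mathcal R_m$ and lets collector $j$ receive only the messages of $\mathcal R_j$. We allow the sets to be unequal and to depend on $\rho$, and we let the collectors move anywhere in $\mathcal R$. This class contains the one in [6]. Let $T_m^{\rm part}$ be its optimal delay.

Without travel, it is classical that one shared queue outperforms $m$ separate queues. We show that this whole advantage survives when travel is included.

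**Theorem 6.** *Fix $\mu$, $r$ and $m$. In the original units,*
$$\liminf_{\rho\to1}\,(1-\rho)\big(T_m^{\rm part}-T_m^*\big)\ge\frac s2\Big(1-\frac1m\Big).$$
*Consequently, for $m\ge2$,*
$$\liminf_{\rho\to1}\frac{T_m^{\rm part}}{T_m^*}\ge\frac{ms+2\kappa/v}{s+2\kappa/v}>1 .$$

*Proof:* Consider a partitioning policy with finite delay. The load $\rho_j=\lambda\mu(\mathcal R_j)$ of each subregion is below 1, because its work dominates that of an M/D/1 queue with this load. Write $1-\rho_j=w_j(1-\rho)$. Then $w_j>0$ and $\sum_jw_j=m$, so $\rho_j\ge\theta:=1-m(1-\rho)$.

Let $\mu_j$ be $\mu$ conditioned on $\mathcal R_j$, and let $\kappa^{(j)}=\kappa_1(\mu_j,r)$. Each subregion is a single-collector system, for which the arrivals elsewhere act as independent randomization. The error in Theorem 3 is uniform in the location distribution. Adding its bounds over the subregions gives
$$m(1-\rho)T\ge(1-o(1))\sum_j\frac1{w_j}\Big(\frac12+\frac{\kappa^{(j)}}v\Big), \tag{13}$$
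where $o(1)$ is uniform over partitions and policies.

We next compare the constants $\kappa^{(j)}$ with $\kappa$. Put $\varepsilon=\sqrt{1-\rho}$. For each $\mu_j$ choose a single-collector plan with horizon 1, residue at most $\varepsilon w_j$, and length at most $\kappa^{(j)}/(\varepsilon w_j)+1$. Restrict its sets to $[0,1]\times\mathcal R_j$, where $\nu=(\rho_j/\rho)\,dt\times\mu_j$. Shrink each set so that its new $\nu$-measure is $\theta$ times its original $(dt\times\mu_j)$-measure.

Together these form an $m$-collector plan for $\mu$ that collects at least $\theta m(1-\varepsilon)$. By (2),
$$\kappa\le(\varepsilon+m\varepsilon^2)\Big(\sum_j\frac{\kappa^{(j)}}{\varepsilon w_j}+m+mL_0\Big).$$
Hence $\sum_j\kappa^{(j)}/w_j\ge\kappa-o(1)$. Also $\sum_j1/w_j\ge m$ by convexity. Thus (13) yields $m(1-\rho)T\ge m/2+\kappa/v-o(1)$, and comparison with Theorem 1 proves both claims. ∎

The conjecture of [6] is therefore false for every fixed $r>0$ and every $m\ge2$. For example, let $\mu$ be uniform, let $m$ be a perfect square, and let $r\ge\sqrt{A/(2m)}$. Then $\kappa=0$ by Theorem 2(a), so $T_m^*\sim s/(2m(1-\rho))$. Partitioning into equal squares gives $m$ separate M/D/1 queues and attains the bound of Theorem 6. In this case $T_m^{\rm part}/T_m^*\to m$.

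## VII. Conclusion

For constant reception times, non-interfering collectors and a fixed radius, we identified the optimal heavy load delay and backlog distribution in terms of one deterministic constant. We also showed that several collectors must share the region in order to attain this delay. We do not expect the error exponent $1/12$ to be sharp. Our results do not give the exact delay when $r=O(1-\rho)$, and they do not cover reception times that are random or depend on distance.

## Appendix A-Proof of Lemma 2

Let $r'=(1+\delta^4)r$ and $\eta=\delta^2r$. We first prove a geometric claim.

*Claim. Let $P\subset\mathcal R$ be finite with diameter at most $\eta$. There are closed polygonal detours from points of $P$, of total length at most $C\delta\eta$, such that the $r$-disks about their vertices and about $P$ cover all points of $\mathcal R$ within distance $r'$ of $P$.*

Let $k=\lceil2\pi/\delta\rceil$, and let $e_1,\dots,e_k$ be equally spaced unit vectors, indexed cyclically. Choose $p_i\in P$ maximizing $p\cdot e_i$. Set $\gamma_i=(p_{i+1}-p_i)\cdot(e_{i+1}-e_i)$, so that $0\le\gamma_i\le\delta\eta$. Summation by parts and $\sum_ie_i=0$ give
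$$\sum_i\gamma_i=\Big(2-2\cos\frac{2\pi}k\Big)\sum_i(p_i-p_1)\cdot e_i\le2\pi\delta\eta .$$

Suppose $y=p+du$ with $p\in P$, $\|u\|=1$ and $r<d\le r'$. For some $i$ we have $u=ae_i+a'e_{i+1}$ with $a,a'\in[0,1]$. By the choice of $p_i$ and $p_{i+1}$,
$$(p-p_i)\cdot u\le(p_{i+1}-p_i)\cdot e_{i+1}\le\gamma_i .$$
Thus $\|y-p_i\|^2\le d^2+2d\gamma_i+\eta^2$. It follows that
$$\|y-p_i\|\le d+\gamma_i+\frac{\eta^2}{2d}\le r+w_i,\qquad\text{where }w_i=\gamma_i+2\delta^4r\le r/4 .$$

Consider a regular hexagon with center $p_i$ and circumradius $2w_i$. A point at distance $d'\in(r,r+w_i]$ from $p_i$ has squared distance at most
$$d'^2+4w_i^2-2\sqrt3\,d'w_i\le(d'-w_i)^2\le r^2$$
from the nearest vertex. A detour from $p_i$ through the six vertices has length $14w_i$, and $\sum_iw_i\le C\delta\eta$. Projecting the vertices onto $\mathcal R$ increases none of the relevant distances. This proves the claim.

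Now take a plan for radius $r'$ with horizon 1, length $L$ and residue at most $\beta m$, where $\beta\le\frac12$. Put $\varepsilon=\delta\beta$, and split the stops at multiples of $\varepsilon$. Group each collector's consecutive stops into blocks. Begin a new block when the starting time enters a new interval $[i\varepsilon,(i+1)\varepsilon)$, or when the path from the first stop of the current block would become longer than $\eta$. There are at most $L/\eta+2m/\varepsilon$ blocks in all.

Delay every block by $\varepsilon$. All its fluid has then arrived when it begins, so this fluid can be collected in any order. After inserting the detours of the claim, it can be collected with radius $r$. The new plan has horizon $1+\varepsilon$, residue at most $(1+\delta)\beta m$, and length at most $(1+C\delta)L+C\eta/\beta$. Writing the radius as a subscript, we obtain
$$(1+\delta)\beta\,\Lambda_r\big((1+\delta)\beta\big)\le(1+C\delta)\,\beta\Lambda_{r'}(\beta)+C\eta .$$
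Let $\beta\to0$ and apply Lemma 1. ∎

## Appendix B-Proof of Theorem 2

*Part (a).* If $\kappa=0$, there are plans with horizon 1 whose lengths and residues tend to zero. In each plan, the fluid taken by collector $j$ has a spatial marginal of mass at most 1, supported on $B(x_{j1},r+L)$. The sum of these marginals tends to $m\mu$. Along a subsequence the centers converge and the marginals converge weakly. The limits have mass 1 and give the required decomposition.

Conversely, given the decomposition, let $f_j=d\mu_j/d(m\mu)$, chosen to vanish outside $B(x_j,r)$. Cut time into slots of length $\varepsilon$. Over $\mu$-almost every location $y$, divide each slot into intervals of lengths $\varepsilon f_1(y),\dots,\varepsilon f_m(y)$. The $j$th part of the slot has $\nu$-measure $\varepsilon$, and collector $j$ collects it from $x_j$ during the next slot. No collector moves, and only the fluid of the last slot is left. Hence $\Lambda\equiv0$.

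*Part (b), lower bound.* We use the standard fact that the $r$-neighborhood of a polygonal path of length $w$ has area at most $\pi r^2+2rw$. Area arguments of this kind, and the lane tours below, appear in [1], [5] and [9].

Given a plan, date each move by the starting time of the stop to which it leads. Suppose the fluid point $(u,y)$ is collected at a stop starting at time $t$. Let $W(u,y)$ be the total length of the moves, by all collectors, dated in $[u,t]$. Set $W=0$ on uncollected fluid. By fact 4, each move is counted on a set of $\nu$-measure at most $b$. Therefore $\int W\,d\nu\le bL$.

Fix $u$ and $w\ge0$. The locations $y$ for which $(u,y)$ is collected with $W(u,y)\le w$ lie within distance $r$ of at most $m$ paths of total length at most $w$. Their area is thus at most $m\pi r^2+2rw$. If $\theta(u)$ is the area of the uncollected locations, then
$$\int W(u,y)\,\mu(dy)\ge\int_0^\infty\big(1-\theta(u)-m\pi r^2-2rw\big)^+dw=\frac{\big((1-\theta(u)-m\pi r^2)^+\big)^2}{4r}.$$
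The average of $\theta$ over $[0,H]$ is $b/(mH)$. Jensen's inequality gives
$$\beta\Lambda(\beta)\ge\frac{\big((1-\beta-m\pi r^2)^+\big)^2}{4r},$$
and we let $\beta\to0$.

*Part (b), upper bounds.* Take a covering tour of length $\Gamma'$ and a radius $r'>r$. Choose finitely many points on the tour whose $r'$-disks cover $\mathcal R$, and assign each location to one that covers it. For an integer $q\ge1$, divide $\mathcal R$ into $mq$ classes of equal area, whose assigned points occur consecutively along the tour.

In the time slot $[i/q,(i+1)/q)$, collector $j$ visits the points of class $i+jq$ modulo $mq$. It collects the remaining fluid of that class that arrived by time $i/q$. Each class is visited once per unit time, so this amount is at most $1/q$ and fits in the slot.

For an integer horizon $H$, the length is at most $\Gamma'H$. The residue is $m\sum_{l=1}^ql/q^2=m(q+1)/(2q)$. By (2),
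$$\kappa_m(\mu,r')\le\frac{q+1}{2qH}(\Gamma'H+mL_0).$$
Let $H,q\to\infty$, and then let $r'\downarrow r$ using Lemma 2. This gives $\kappa\le\Gamma/2$.

Finally, let $k$ be the least even integer with $k\ge1/(2r)$. Traverse the $k$ horizontal lanes at heights $(i-\frac12)/k$ in alternating directions, and return along the boundary. This covering tour has length $k+2(1-1/k)\le1/(2r)+4$. ∎

## Appendix C-Proof of Theorem 5

We use the Stein equation of the gamma distribution [12]. Put $a=1+2\kappa/v$. Let $h:[0,\infty)\to[0,1]$ be nondecreasing and Lipschitz, and let $\bar h=h-\mathbb E[h(G)]$. Define
$$f(x)=2x^{-a}e^{2x}\int_x^\infty\bar h(y)\,y^{a-1}e^{-2y}\,dy,\qquad\psi(x)=xf(x).$$
Since $\bar h$ is nondecreasing and $\mathbb E[\bar h(G)]=0$, we have $f\ge0$. Differentiation gives
$$xf'(x)+(a-2x)f(x)=-2\bar h(x). \tag{14}$$

Replacing $\int_x^\infty$ by $-\int_0^x$ shows that $f$ has a finite limit at 0. For $x\ge1$, the formula
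$$\psi(x)=2\int_0^\infty\bar h(x+u)(1+u/x)^{a-1}e^{-2u}\,du$$
shows that $\psi$ is bounded. Thus $f$ and $\psi$ are bounded on $(0,\infty)$, and $f$ vanishes at infinity. By (14), $xf'(x)$ is bounded, and $\psi'=(1-a)f+2\psi-2\bar h$ is bounded and uniformly continuous.

Hence $g(z)=c_hf((1-\rho)z)$ is a weight for some $c_h>0$ that does not depend on $\rho$. Put $X=(1-\rho)Z$. As $\rho\to1$, the expression averaged in (9), divided by $c_h$, equals
$$\frac\kappa vf(X)-\psi(X)+\frac12\psi'(X)+o(1)=-\bar h(X)+o(1),$$
uniformly in $X$. Moreover $|X-(1-\rho)N|\le(1-\rho)n_0\to0$ by (3). It follows from (9) that
$$\liminf_{\rho\to1}\mathbb E\big[h((1-\rho)N_\rho)\big]\ge\mathbb E[h(G)].$$
Approximating the indicator of $(x,\infty)$ from below proves the first claim.

If $T/T_m^*\to1$, then $\mathbb E[N_\rho]\le\lambda T$ and Theorem 1 give $\limsup_{\rho\to1}\mathbb E[(1-\rho)N_\rho]\le a/2=\mathbb E[G]$. The scaled backlogs are therefore tight. Each of their weak limits stochastically dominates $G$ and has mean at most $\mathbb E[G]$, so it has the distribution of $G$. ∎
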